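\documentclass{amsart}
\usepackage{amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}
\title[The Largest Number of Commutative Pairs]{Decomposition of High-order Linear Time-varying Systems into the Largest Number of Commutative Pairs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{34A30, 93C15, 13N10, 14H70, 11B30}
\keywords{Differential equations, cascade connection, commutativity, initial conditions, spectral curves, subset sums}

\begin{abstract}
A scalar linear system of order $N$ with smooth coefficients can be decomposed into an ordered commutative pair in at most $2^N$ ways, if constant gains are ignored and the two trivial pairs are counted. For third-order systems, the conditions of Koksal and Yakar imply that one non-trivial decomposition already makes the system essentially time-invariant, that is, a polynomial in a first-order system. We determine how many decompositions are needed for this conclusion at every order $N\geq 30$. The largest number possessed by a system which is not essentially time-invariant is
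\[
2^{N-4}+\frac{1}{N-3}\sum_{\delta\mid N-3,\ \delta\ \mathrm{odd}}\varphi(\delta)\,2^{(N-3)/\delta}.
\]
It is attained by an explicit system with real polynomial coefficients, all of whose decompositions are real and remain valid with a common non-zero initial state. If the spectral curve has positive geometric genus, the number is at most $(1+o(1))2^N/N$, which is sharp for even $N$. If the genus is at least two, it is smaller than $2^N/N^K$ for each fixed $K$ and all large $N$.
\end{abstract}

\maketitle

\section{Introduction}

A system governed by a differential equation of high order is often built by connecting simpler subsystems in cascade. If two subsystems commute, their positions can be exchanged without changing the input-output relation, and the designer may choose the arrangement that suffers less from disturbances. A time-invariant system of order $N$ with distinct real poles offers $2^N$ such arrangements, since any set of its poles can be assigned to the first subsystem. Time variation usually removes this freedom. It is natural to ask how much of it can survive.

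The commutativity of time-varying systems was considered by Marshall \cite{Ma}. Conditions for arbitrary orders were given in \cite{Ko}, and non-zero initial conditions were included in \cite{KK}. The decomposition of a given system into a commutative pair was treated for the second order in \cite{K2}, for the third order by Koksal and Yakar \cite{KY}, and later for the fourth order in \cite{IK1,IK2}.

In operator form, the conditions of \cite{KY} amount to $C=A(e_2A^2+e_1A+e_0)$, where $A$ has order one and the $e_j$ are constants. A polynomial in a real first-order system becomes time-invariant after a change of clock and of gain; for the relation between such changes and commuting first-order factors, see Berkovich \cite{Be}. Thus, at order three, a single non-trivial decomposition forces the system to be essentially time-invariant.

Commuting operators of other kinds go back to Wallenberg \cite{Wa}. Their algebraic theory is due to Schur \cite{Sc} and to Burchnall and Chaundy \cite{BC}, who attached a spectral curve to them. It was developed in \cite{Am,CG}, and recent work makes it algorithmic \cite{JR}. This theory gives at once the bound $2^N$ for the number of decompositions. We know of no earlier work on the largest number for systems that are not essentially time-invariant.

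We find this number for every $N\geq 30$. It is slightly more than $2^N/16$, and the extremal system is a Darboux transform of a time-invariant one. We also show that the proportion falls to about $1/N$ for spectral curves of genus one, and below every power of $1/N$ for higher genus. The proofs convert decompositions into zero-sum subsets of an abelian group. Counting these is a problem of Littlewood--Offord type \cite{Ha,Gr}, and the extremal families are the Varshamov--Tenengolts codes \cite{Sl} and their analogues in other groups \cite{CR}. The result for higher genus also uses the uniform Mordell--Lang theorem \cite{DGH,Ku}.

Section II contains the definitions and the classical algebraic facts. The requirements on a commutative factor are derived in Section III, and their solutions are counted in Section IV. The extremal systems and the main theorems are given in Section V. Examples follow in Section VI and conclusions in Section VII.

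\section{Mathematical Preliminaries}

Consider a system of order $N\geq1$,
\begin{equation}
c_N(t)y^{(N)}(t)+\dots+c_1(t)y'(t)+c_0(t)y(t)=x(t), \label{sys}
\end{equation}
on an open interval. Throughout, the coefficients are infinitely differentiable and $c_N$ has no zero. Complex coefficients are allowed, so our upper bounds apply in particular to real decompositions of real systems. We identify the system with the operator $C=\sum c_jD^j$, where $D=d/dt$.

The cascade $Au=x$, $By=u$ is described by $ABy=x$. Hence, with zero initial conditions, $A$ and $B$ form a commutative decomposition of $C$ exactly when
\begin{equation}
AB=BA=C. \label{dec}
\end{equation}
We then call $A$ a \emph{commutative factor}. Let $d(C)$ be the number of commutative factors up to non-zero constant multiples, including the trivial factors $1$ and $C$. Since $A$ determines $B$, this is also the number of ordered decompositions, with $(A,B)$ and $(\lambda A,B/\lambda)$ identified.

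We call $C$ \emph{essentially time-invariant} if $C=P(A)$ for a first-order operator $A=a_1D+a_0$ and a polynomial $P$ with constant coefficients. Otherwise $C$ is \emph{essentially time-varying}. To explain the name, let $A$ be real and put $\tau=\int dt/a_1$ and $w=\exp\int (a_0/a_1)\,dt$. Then $P(A)y=x$ becomes $P(d/d\tau)(wy)=wx$.

Let $Z=Z(C)$ be the algebra of all differential operators commuting with $C$. The greatest common divisor $r$ of their orders is the \emph{rank} of $C$. The following facts are classical \cite{Sc,BC,Am,CG}; we include a proof for smooth coefficients.

\begin{lemma}\label{L1}
$Z$ is a commutative domain, and each of its elements of order $m$ has as leading coefficient a non-zero constant multiple of $c_N^{m/N}$. Its field of fractions $F$ is the function field of a smooth projective curve $X$. There is a point $\infty\in X$ such that an element of $Z$ of order $m$ has a pole of order $m/r$ at $\infty$ and no other pole.
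\end{lemma}

\begin{proof}
If $vD^m+\cdots$ commutes with $C$, the coefficient of $D^{m+N-1}$ in the commutator gives $Nc_Nv'=mc_N'v$. So $vc_N^{-m/N}$ is constant. In particular, orders add under multiplication in $Z$. The same computation applies to formal pseudo-differential operators $\sum_{j\leq m}v_jD^j$. Among these, $C$ has an $N$th root $S=c_N^{1/N}D+\cdots$, whose coefficients are found recursively. Subtracting constant multiples of $S^m,S^{m-1},\dots$ in turn writes every element of $Z$ as a Laurent series in $S^{-1}$ with constant coefficients. Hence $Z$ is commutative.

The orders in $Z$ fill $N/r$ residue classes modulo $N$. Choose an element of least order in each class. Comparison of leading terms shows that these form a basis of $Z$ over $\CC[C]$, so $[F:\CC(C)]=N/r$. The valuation $-\operatorname{ord}/r$ defines a point $\infty$ of $X$. The function $C$ has degree $N/r$ and a pole of order $N/r$ at $\infty$, so it has no other pole. Neither do the other elements of $Z$, since they are integral over $\CC[C]$.
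\end{proof}

The curve $X$ is the smooth model of the spectral curve, and we call its genus $g$ the \emph{genus} of $C$. By subtracting leading terms we also obtain the following rule: a subalgebra of $Z$ containing an element of every order that occurs in $Z$ is equal to $Z$. In particular, $C$ is essentially time-invariant if and only if $Z$ contains a first-order operator. When $C$ is real, this operator can be chosen real by taking its real or imaginary part.

If $r=1$ and $g=0$, choose a coordinate $z$ on $X$ with its pole at $\infty$. Then $Z\subseteq\CC[z]$, and order equals degree. For a quadratic $p=(z-a)(z-b)$, put
\[
R_p=\CC+p\,\CC[z].
\]
This algebra is defined by $f(a)=f(b)$ if $a\neq b$, and by $f'(a)=0$ if $a=b$. The next fact is also standard; compare \cite{Go}.

\begin{lemma}\label{L2}
If $r=1$, $g=0$ and $C$ is essentially time-varying, then $Z\subseteq R_p$ for some $p$.
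\end{lemma}

\begin{proof}
Suppose that $Z$ lies in no $R_p$. The ring $\CC[z]$ is a finite $Z$-module, so each maximal ideal $\mathfrak m$ of $Z$ has the form $\{f\in Z:f(a)=0\}$. By assumption, the elements of $\mathfrak m$ have no other common zero, and one of them has a simple zero at $a$. Thus $\mathfrak m\CC[z]=(z-a)\CC[z]$ and $\CC[z]=Z+\mathfrak m\CC[z]$. As this holds for every $\mathfrak m$, Nakayama's lemma gives $Z=\CC[z]$. Then $Z$ contains a first-order operator, a contradiction.
\end{proof}

\section{Commutativity Requirements}

Eq. (\ref{dec}) implies $A,B\in Z$. So the commutative factors are exactly the divisors of $C$ in the ring $Z$. Let the function $C$ have the distinct zeros $p_1,\dots,p_s$ on $X$, with multiplicities $m_1,\dots,m_s$; their sum is $N/r$. A factor has zeros of multiplicities $0\leq k_j\leq m_j$ at these points and no other zeros, and the $k_j$ determine it up to a constant. Hence
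\begin{equation}
d(C)\leq\prod_{j}(m_j+1)\leq 2^{N/r}. \label{triv}
\end{equation}
For an essentially time-varying system of rank one, the $k_j$ are subject to a further requirement. It takes the form
\begin{equation}
k_1\gamma_1+\dots+k_s\gamma_s=h,\qquad 0\leq k_j\leq m_j, \label{req}
\end{equation}
where the $\gamma_j$ are \emph{distinct non-zero} elements of an abelian group $G$. We call $n=\sum m_j$ the \emph{length} of Eq. (\ref{req}) and denote the number of its integer solutions by $W$.

First let $r=1$ and $g\geq1$. Take for $G$ the Jacobian of $X$, and put $\gamma_j=[p_j-\infty]$. These classes are distinct and non-zero because $g\geq1$. The divisor of a factor is principal, so Eq. (\ref{req}) holds with $h=0$. Therefore
\begin{equation}
d(C)\leq W,\qquad n=N. \label{full}
\end{equation}

Next let $r=1$ and $g=0$, with $Z\subseteq R_p$. For $\rho\neq a,b$ define
\begin{equation}
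\gamma(\rho)=\frac{\rho-a}{\rho-b}\in(\CC^*,\cdot)\ \text{ if }a\neq b,\qquad
\gamma(\rho)=\frac1{a-\rho}\in(\CC,+)\ \text{ if }a=b. \label{gam}
\end{equation}
In both cases $\gamma$ is injective and omits the identity. Let $f$ be a polynomial prime to $p$. The group sum of $\gamma$ over the roots of $f$ is $f(a)/f(b)$ in the first case and $f'(a)/f(a)$ in the second. Thus $f\in R_p$ if and only if this sum is the identity.

Write $C=C_0Q$, where $C_0$ is monic, its roots lie in $\{a,b\}$, and $Q$ is prime to $p$. Put $e=\deg C_0$. The monic divisors of $Q$ lying in $R_p$ correspond to the $W$ solutions of an equation (\ref{req}) of length $N-e$, formed from the roots of $Q$, with $h$ the identity. If $e=0$, we again obtain Eq. (\ref{full}).

Suppose that $e>0$. An element of $R_p$ which vanishes at $a$ or $b$ is a multiple of $p$, so $p\mid C_0$ and $e\geq2$. A factorization of $C$ in $R_p$ is then of one of two kinds. In the first, exactly one factor is prime to $p$. That factor may be any of the $W$ divisors just described, since its cofactor is a multiple of $p$. In the second, both factors are multiples of $p$. Hence
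\begin{equation}
d(C)\leq 2W+U,\qquad n=N-e, \label{sing}
\end{equation}
where $U$ is the number of monic divisors of the polynomial $C/p^2$ if $p^2\mid C$, and $U=0$ otherwise. In particular $U\leq2^{N-4}$. Equality holds in Eq. (\ref{sing}) if and only if all the factors counted lie in $Z$, as they do when $Z=R_p$.

\section{Explicit Bounds from the Commutativity Requirements}

Let $\varphi$ be Euler's function, and put
\begin{equation}
V_n=\frac1{2(n+1)}\sum_{\delta\mid n+1,\ \delta\ \mathrm{odd}}\varphi(\delta)\,2^{(n+1)/\delta}\ \geq\ \frac{2^n}{n+1}. \label{V}
\end{equation}
This is the size of the largest Varshamov--Tenengolts code of length $n$. In the next lemma, part i) adapts Varshamov's packing argument for asymmetric codes, and part iii) is a known computation \cite{CR,Sl}. Part ii) is what makes our final bound exact.

\begin{lemma}\label{L3}
Consider Eq. (\ref{req}) of length $n$, with any $h\in G$, and let $H=\{0,\gamma_1,\dots,\gamma_s\}$.
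\begin{description}
\item[i)] Always $W\leq 2^{n+1}/(n+2)$.
\item[ii)] If $n\geq25$, then $W<2^n/(n+1)$ unless all $m_j=1$ and $H$ is a subgroup.
\item[iii)] If all $m_j=1$ and $H$ is a subgroup, then $W\leq 2^n/(n+1)+2^{(n-2)/3}$. If moreover $H$ is cyclic and $h=0$, then $W=V_n$.
\end{description}
\end{lemma}

\begin{proof}
i) The case $n=0$ is clear. Since $m+1\leq2(3/2)^{m-1}$ for $m\geq1$, the number of vectors with $0\leq k_j\leq m_j$ is
\begin{equation}
T=\prod_j(m_j+1)\leq2^n(3/4)^{n-s}. \label{T}
\end{equation}
List all solutions, together with all vectors obtained from a solution by lowering one positive coordinate by $1$. This list has no repetitions, because the value $h$ or $h-\gamma_j$ of the sum identifies the change made. The same holds when a coordinate $k_j<m_j$ is raised instead. Each coordinate can be changed in at least one direction, so $(s+2)W\leq2T$. Thus
\begin{equation}
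W\leq\frac{2^{n+1}(3/4)^{n-s}}{s+2}. \label{pack}
\end{equation}
The right side is non-decreasing in $s\geq1$, and $s\leq n$.

ii) Suppose first that all $m_j=1$, and put $q=n+1$. We may assume that $G$ is finitely generated. Integrals below are over its character group, with Haar probability measure. Put $\mu(\chi)=q^{-1}\sum_{\gamma\in H}\chi(\gamma)$ and $u=\operatorname{Re}\mu$. Fourier inversion and the inequality of arithmetic and geometric means give
\[
\frac{W}{2^n}\leq\int\prod_{\gamma\in H}\left(\frac{1+\operatorname{Re}\chi(\gamma)}2\right)^{1/2}d\chi
\leq\int\left(\frac{1+u}2\right)^{q/2}d\chi .
\]
Where $u\leq1/5$, the last integrand is at most $(3/5)^{q/2}$. On $[1/5,1]$ we have $(1+u)/2\leq u^{4/13}$: the right side is concave, and the inequality holds at both ends because $3^{13}<5^9$. Consequently
\begin{equation}
\frac W{2^n}\leq\int|\mu|^{2\nu}d\chi+(3/5)^{q/2}\qquad(\nu=1,2;\ q\geq13\nu). \label{mom}
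\end{equation}
For $\nu=1$, Parseval's identity yields
\begin{equation}
\frac W{2^n}\leq\frac1q+(3/5)^{q/2}\qquad(q\geq13). \label{sec}
\end{equation}

For $\nu=2$, put $\sigma(\beta)=|H\cap(H+\beta)|$. Then $\sum_\beta\sigma(\beta)=q^2$ and $\int|\mu|^4d\chi=q^{-4}\sum_\beta\sigma(\beta)^2$. The subgroup $H_0=\{\beta:H+\beta=H\}$ is contained in $H$. If $H$ is not a subgroup, then $q_0=|H_0|$ satisfies $1\leq q_0\leq q-1$. For $\beta\notin H_0$, the set $H\cap(H+\beta)$ is a proper subset of $H$, and both are unions of cosets of $H_0$. So $\sigma(\beta)\leq q-q_0$, and
\[
q^3-\sum_\beta\sigma(\beta)^2=\sum_{\beta\notin H_0}\sigma(\beta)\bigl(q-\sigma(\beta)\bigr)\geq q_0(q^2-q_0q)\geq q(q-1).
\]
Eq. (\ref{mom}) now gives, for $q\geq26$,
\[
\frac W{2^n}\leq\frac1q-\frac{q-1}{q^3}+(3/5)^{q/2}<\frac1q .
\]
For the last step, $(3/5)^{13}<0.0014<25/26^3$, and $q^3(3/5)^{q/2}/(q-1)$ decreases for $q\geq26$.

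It remains to treat $s<n$. If $s\leq n-3$, Eq. (\ref{pack}) gives
\[
W\leq\frac{27}{32}\cdot\frac{2^n}{n-1}<\frac{2^n}{n+1}.
\]
If $s$ is $n-1$ or $n-2$, at least $n-4$ of the $m_j$ equal $1$. Fix the other coordinates and apply Eq. (\ref{sec}) to these. Summing and using Eq. (\ref{T}), we get
\[
\frac{(n+1)W}{2^n}\leq\frac34\left(\frac{n+1}{n-3}+(n+1)(3/5)^{(n-3)/2}\right).
\]
The bracket is less than $1.28$ at $n=25$ and decreases afterwards, so the right side is less than $1$.

iii) We may assume $h\in H$, since otherwise $W=0$. A character of $H$ of order $\delta$ takes each $\delta$th root of unity $q/\delta$ times. Hence $\prod_{\gamma\in H}(1+\chi(\gamma))=(1-(-1)^\delta)^{q/\delta}$, and
\[
W=\frac1{2q}\sum_{\chi\text{ of odd order}}\overline{\chi(h)}\,2^{q/\operatorname{ord}\chi}.
\]
The trivial character contributes $2^n/q$, and the others contribute at most $2^{q/3-1}$ in total. A cyclic group has $\varphi(\delta)$ characters of each order $\delta\mid q$.
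\end{proof}

For $g\geq2$ a stronger bound holds. We use two known results. The first is Riemann's inequality \cite[Section 3.11]{St}: if $F=\CC(f_1,f_2)$ with $f_1,f_2$ non-constant, then $g\leq(\deg f_1-1)(\deg f_2-1)$. The second is the uniform Mordell--Lang theorem of Dimitrov, Gao, Habegger and K\"uhne \cite{DGH}, \cite[Theorem 4]{Ku}: for each $g\geq2$ there is a constant $c(g)$ such that, for every smooth projective complex curve $X$ of genus $g$ and every $\infty\in X$, a subgroup of the Jacobian of finite rank $\varrho$ contains at most $c(g)^{1+\varrho}$ of the classes $[p-\infty]$, $p\in X$. The genus of $C$ may grow with $N$, so it must be bounded before this theorem is applied.

\begin{lemma}\label{L4}
For every positive integer $K$ there is $N_0(K)$ such that $d(C)<2^N/N^K$ whenever $r=1$, $g\geq2$ and $N\geq N_0(K)$.
\end{lemma}

\begin{proof}
Suppose $d(C)\geq2^N/N^K$, with $N$ large in terms of $K$. Eqs. (\ref{triv}) and (\ref{T}) give $N-s\leq K\log N/\log(4/3)$. So $C$ has at least $N-2(N-s)\geq N/2$ simple zeros. Identify points of $X$ with their classes in the Jacobian. Let $S$ be any set of simple zeros. There are at most $2^{N-|S|}$ choices of the $k_j$ outside $S$, so
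\begin{equation}
\text{at least }N^{-K}2^{|S|}\text{ subsets of }S\text{ have the same sum.} \label{conc}
\end{equation}
Put $\kappa=2K+2$.

\emph{Step 1: $g<\kappa^3$.} Let $F_0\subseteq F$ be the field generated over $\CC$ by the functions of degree at most $\kappa$. Suppose that $F_0\neq F$. If $F_0=\CC$, let $S$ consist of all simple zeros. Otherwise $F_0$ defines a covering $\pi:X\to Y$ of degree between $2$ and $\kappa$. In this case form $S$ by taking one simple zero from each fibre that contains one, except the fibre of $\infty$. In both cases $|S|\geq N/(2\kappa)-1$.

We claim that distinct subsets $S',S''$ of $S$ with the same sum differ in more than $\kappa$ points. If not, there is a non-constant function $f$ of degree at most $\kappa$ with divisor
\[
\sum_{p\in S'}p-\sum_{p\in S''}p-(|S'|-|S''|)\infty .
\]
Then $f\in F_0$, so $F_0\neq\CC$ and $f$ is pulled back from $Y$. It has order $\pm1$ at some $p\in S$, so $\pi$ is unramified at $p$. The fibre of $p$ therefore contains another point, which is also a zero or pole of $f$. But this point is not in $S\cup\{\infty\}$. This proves the claim.

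The Hamming balls of radius $K+1$ about the subsets in Eq. (\ref{conc}) are thus disjoint, and $\binom{|S|}{K+1}\leq N^K$. This is false for large $N$. Hence $F_0=F$.

Choose a non-constant $f_1$ of degree at most $\kappa$. Since $[F:\CC(f_1)]\leq\kappa$, at most $\kappa$ further functions of degree at most $\kappa$ generate $F$ over $\CC(f_1)$. A suitable complex linear combination $f_2$ of them is a primitive element, and $\deg f_2\leq\kappa^2$. Riemann's inequality gives $g<\kappa^3$.

\emph{Step 2.} By Step 1 and the uniform Mordell--Lang theorem, there is a constant $c$, depending only on $K$, such that any set of more than $c$ simple zeros contains $\kappa$ points independent over $\mathbb Z$. Removing such points repeatedly, we obtain $\ell\geq N/(4\kappa)$ disjoint independent $\kappa$-tuples, with $\ell$ even. Let $S$ be their union. Choose a homomorphism $\phi$ from the group generated by $S$ to $\mathbb Z^\kappa$ which keeps every tuple independent. This only requires avoiding the zeros of finitely many non-zero determinant polynomials.

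We finish with an estimate of Hal\'asz type \cite{Ha}, proved as in \cite{FJZ}. By Fourier inversion and H\"older's inequality over the $\ell$ tuples, the proportion of subsets of $S$ with any given sum is at most
\[
\int_{[0,1]^\kappa}\prod_{p\in S}\bigl|\cos(\pi\,\phi(p)\cdot\xi)\bigr|\,d\xi
\leq\left(\int_0^1\cos^\ell(\pi\theta)\,d\theta\right)^{\kappa}\leq\ell^{-\kappa/2}.
\]
Here we used that a non-singular integer matrix preserves Haar measure on the torus, and that $2^{-\ell}\binom{\ell}{\ell/2}\leq\ell^{-1/2}$. Eq. (\ref{conc}) now gives $N^{-K}\leq(4\kappa/N)^{K+1}$, which is false for large $N$.
\end{proof}

\section{Decomposition Formulas}

Eq. (\ref{sing}) and Lemma \ref{L3} suggest taking $C_0=p^2$ and choosing the roots of $Q$ so that their images under $\gamma$, with the identity, form a group. Let $p=z^2+1$, $a=\ii$, $b=-\ii$. Then $\gamma(\cot\theta)=e^{-2\ii\theta}$. So $\gamma$ maps the roots of
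\begin{equation}
Q_n(z)=\prod_{j=1}^n\left(z-\cot\frac{\pi j}{n+1}\right)=\frac{(z+\ii)^{n+1}-(z-\ii)^{n+1}}{2\ii(n+1)} \label{Q}
\end{equation}
onto the $(n+1)$th roots of unity other than $1$.

We realize $R_p$ by the classical Darboux transformation. On the whole real line put $E=(1+t^2)D$. Direct computation gives
\begin{equation}
(E-t)(E+t)=E^2+1,\qquad L:=(E+t)(E-t)=E^2-1-2t^2. \label{dar}
\end{equation}
To $f=\lambda+(z^2+1)f_1(z)\in R_p$ assign the operator
\begin{equation}
\widehat f=\lambda+(E+t)f_1(E)(E-t). \label{hat}
\end{equation}
By Eq. (\ref{dar}), this is an algebra homomorphism. It takes degree to order, and real polynomials to operators with real polynomial coefficients. For $N\geq4$, the image of $p^2Q_{N-4}$ is the system
\begin{equation}
C_N=(E+t)(E^2+1)\,Q_{N-4}(E)\,(E-t), \label{CN}
\end{equation}
which has order $N$ and leading coefficient $(1+t^2)^N$.

For the initial conditions, note that $\widehat f\,(E+t)=(E+t)f(E)$. Applying this to $e^{\rho\arctan t}$ gives
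\begin{equation}
\widehat f\,\psi_\rho=f(\rho)\psi_\rho,\qquad \psi_\rho(t)=(t+\rho)e^{\rho\arctan t}. \label{psi}
\end{equation}
Finally, put
\begin{equation}
M_N=2^{N-4}+2V_{N-4}=2^{N-4}\left(1+\frac2{N-3}\right)+O(2^{N/3}). \label{M}
\end{equation}
We can now state the main results. The first gives the lower bound.

\begin{theorem}\label{T1}
For every $N\geq4$, the system $C_N$ has the following properties.
\begin{description}
\item[i)] It is essentially time-varying and $d(C_N)=M_N$. Up to constants, all its commutative factors have real polynomial coefficients.
\item[ii)] There is a real $\rho$ such that every non-trivial decomposition $(A,B)$, after a real rescaling $(\lambda A,B/\lambda)$, is valid with the non-zero initial conditions of $\psi_\rho$. That is, if $A$, $B$ and $C_N$ start at any time $t_0$ with the derivatives of $\psi_\rho$ at $t_0$ as initial values, then both cascades and $C_N$ have the same output for every input.
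\end{description}
\end{theorem}

\begin{proof}
i) The algebra $Z=Z(C_N)$ contains the image of $R_p$, and in particular $L$. By Lemma \ref{L1}, a first-order element of $Z$ would be a multiple of some $E+v(t)$ commuting with $L$. But
\[
[L,E+v]=2(Ev)E+(E^2v)+4t(1+t^2),
\]
which cannot vanish: its first term forces $v$ to be constant. So $C_N$ is essentially time-varying. The image of $R_p$ contains every order except $1$, and hence equals $Z$. Equality therefore holds in Eq. (\ref{sing}), with $U=2^{N-4}$ and, by Lemma \ref{L3} iii), $W=V_{N-4}$. Every monic factor is $1$, $p$ or $p^2$ times a divisor of $Q_{N-4}$, and so is real.

ii) Choose a real $\rho$ with $p(\rho)^2Q_{N-4}(\rho)=1$. For $N=4$ take $\rho=0$; for $N>4$ the polynomial has a real root and tends to $+\infty$. Write $\psi=\psi_\rho$. By Eq. (\ref{psi}), each pair can be rescaled so that $A\psi=B\psi=\psi$. Subtracting $\psi$ from all signals then shows that, for each cascade and for $C_N$, the function $y-\psi$ is the zero-state response to $x-\psi$. These responses agree by Eq. (\ref{dec}). The initial states are non-zero because the subsystems have order at least two and $\psi,\psi'$ have no common zero.
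\end{proof}

The normalization $A\psi=B\psi=\psi$ is the counterpart of the condition $e_2+e_1+e_0=1$ in \cite{KY}. The second theorem shows that the construction is best possible for $N\geq30$.

\begin{theorem}\label{T2}
Let $C$ be an essentially time-varying system of order $N\geq30$.
\begin{description}
\item[i)] $d(C)\leq M_N$.
\item[ii)] Equality holds if and only if there is an algebra isomorphism of $Z(C)$ onto $R_{z^2+1}$ which takes order to degree and $C$ to a constant multiple of $(z^2+1)^2Q_{N-4}$.
\end{description}
\end{theorem}

\begin{proof}
If $r\geq2$, Eq. (\ref{triv}) gives $d(C)\leq2^{N/2}<M_N$. Whenever Eq. (\ref{full}) applies, Lemma \ref{L3} i) gives
\[
d(C)\leq\frac{2^{N+1}}{N+2}\leq2^{N-4}<M_N.
\]
By Lemma \ref{L2}, the remaining case is $Z\subseteq R_p$ with $e\geq2$, where Eq. (\ref{sing}) applies.

If $e\leq3$, then $U=0$, and Lemma \ref{L3} i) gives $d(C)\leq2W\leq2^N/N<M_N$.

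If $e\geq6$, the same part gives $W\leq2^{N-5}/(N-4)$. If $e=5$, the length is $N-5\geq25$, and parts ii) and iii) give $W\leq2^{N-5}/(N-4)+2^{(N-7)/3}$. In both cases $W<2^{N-4}/(N-3)\leq V_{N-4}$, so $d(C)<M_N$.

Let $e=4$. By Lemma \ref{L3} ii), $W<V_{N-4}$ unless $Q$ has simple roots whose images under $\gamma$, with the identity, form a subgroup of order $N-3$. The group $(\CC,+)$ has no such subgroup. The group $\CC^*$ has exactly one, which is cyclic and gives $W=V_{N-4}$. This proves i).

If equality holds, we are in this last situation, so $a\neq b$. Also $U\neq0$, so $C_0=p^2$. An affine change of $z$ makes $a=\ii$, $b=-\ii$, and then $Q$ is a constant multiple of $Q_{N-4}$. All factors counted in Eq. (\ref{sing}) lie in $Z$. They include $p$ and $(z-\rho)p$ for a root $\rho$ of $Q$. These have degrees $2$ and $3$ and generate $R_p$, so $Z=R_p$. The converse is the count made in Theorem \ref{T1}.
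\end{proof}

The extremal systems have genus zero. To obtain many decompositions in genus one, let $\wp$ be a Weierstrass function with a real period $2\omega$ and a purely imaginary period $2\omega'$ generating its lattice. The function $v(t)=\wp(t+\omega')$ is real, smooth and periodic. The classical Lam\'e pair \cite{Wa,BC}
\begin{equation}
L_2=D^2-2v,\qquad L_3=D^3-3vD-\tfrac32v' \label{lame}
\end{equation}
commutes and satisfies $4L_3^2=4L_2^3-g_2L_2-g_3$, where $g_2,g_3$ are the invariants of $\wp$. Thus $L_2\mapsto\wp(\alpha)$, $L_3\mapsto\wp'(\alpha)/2$ identifies $\CC[L_2,L_3]$ with the ring of elliptic functions of $\alpha$ having poles only on the lattice. For even $N$ put
\begin{equation}
\Lambda_N=\prod_{j=1}^{N/2}\left(L_2-\wp\Bigl(\frac{2j\omega}{N+1}\Bigr)\right). \label{Lam}
\end{equation}

\begin{theorem}\label{T3}
Let $C$ have order $N$, rank $r$ and genus $g$.
\begin{description}
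\item[i)] If $N\geq25$, and $g\geq1$ or $r\geq2$, then $d(C)\leq 2^N/(N+1)+2^{(N-2)/3}$.
\item[ii)] For every even $N\geq2$, the real periodic system $\Lambda_N$ has rank and genus one, and $d(\Lambda_N)=V_N\geq2^N/(N+1)$. Up to constants, all its commutative factors are real.
\item[iii)] If $g\geq2$ or $r\geq2$, then $d(C)<2^N/N^K$ for each positive integer $K$, provided that $N$ exceeds a bound depending only on $K$.
\end{description}
\end{theorem}

\begin{proof}
For $r\geq2$, parts i) and iii) follow from Eq. (\ref{triv}). For $r=1$, part i) follows from Eq. (\ref{full}) and Lemma \ref{L3}, and part iii) is Lemma \ref{L4}.

For ii), the commutator $[L_2,D+w]=2w'D+w''+2v'$ is never the zero operator. As in Theorem \ref{T1}, it follows that $Z(\Lambda_N)=\CC[L_2,L_3]$. The zeros of $\Lambda_N$ are simple, and they are the non-zero elements of the cyclic subgroup of order $N+1$ generated by $2\omega/(N+1)$. By Abel's theorem, the factors correspond exactly to the subsets of these zeros with sum zero. There are $V_N$ of them by Lemma \ref{L3} iii). Conjugating the coefficients of an operator corresponds to $f(\alpha)\mapsto\overline{f(\overline\alpha)}$. This fixes the zeros of every factor, so a factor with leading coefficient $1$ is real.
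\end{proof}

\section{Examples}

\subsection{Example 1}
The second example of \cite{KY} is
\[
C=t^3D^3+7t^2D^2+9tD+1,\qquad t>0.
\]
Here $C=A(A^2+A-1)$ with $A=tD+1$. This cubic has three distinct real roots, so $d(C)=8$. In general, a non-trivial decomposition of a third-order system contains a first-order factor. Hence $d(C)=2$ for every essentially time-varying system of order three.

\subsection{Example 2}
For $N=6$ we have $Q_2=z^2-1/3$. With
\[
L=(1+t^2)^2D^2+2t(1+t^2)D-(1+2t^2),
\]
Eq. (\ref{CN}) becomes $C_6=L^2(L-4/3)$. Six of its factors are visible as polynomials in $L$. Since $M_6=8$, there are exactly two more. They are the third-order systems
\[
A_\pm=(E+t)\bigl(E\pm1/\sqrt3\bigr)(E-t),\qquad A_+A_-=A_-A_+=C_6 .
\]

\subsection{Example 3}
For $N=30$, Eq. (\ref{V}) gives
\[
V_{26}=\frac{2^{27}+2\cdot2^9+6\cdot2^3+18\cdot2}{54}=2\,485\,534 .
\]
So $C_{30}$ has $M_{30}=72\,079\,932$ commutative factors, none of them of first order. Every system of order $30$ with more factors is essentially time-invariant.

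\subsection{Example 4}
Some restriction on $N$ is necessary in Theorem \ref{T2}. At order ten, $d(\Lambda_{10})=94$ exceeds $M_{10}=84$. At order twelve the two constructions tie, since $d(\Lambda_{12})=M_{12}=316$.

\section{Conclusions}

At order three, one non-trivial commutative decomposition forces a system to be essentially time-invariant. This fails at every order $N\geq4$. For systems with smooth coefficients and $N\geq30$, the exact replacement is the condition $d(C)>M_N$. The threshold is unchanged if only real decompositions are counted, or if they are required to hold with a common non-zero initial state. An essentially time-varying system can therefore retain slightly more than one sixteenth of the cascade arrangements of a time-invariant one. For fixed $K$ and large $N$, a proportion $N^{-K}$ is possible only for rank one and genus at most one.

Two questions are not settled here. One is the exact maximum for $4\leq N\leq29$. The other is whether the bound for genus at least two can be improved to $c^N$ with a constant $c<2$.

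\end{document}
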